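# The Sample Complexity of β-EB-TCI: A Five-Fourths Law for the Penalized Challenger

Claude

*Autonomous unpublished manuscript*

## Abstract

β-EB-TCI is a top-two rule for best-arm identification that relies on a logarithmic count penalty for exploration. Its known guarantees are asymptotic or contain unspecified instance-dependent constants. We determine the order of its expected stopping time on Bernoulli bandits at fixed confidence. Over instances with characteristic time at most $T$, the worst case is $\Theta(T\log(1/\delta)+T^{5/4})$. The rule is therefore polynomially suboptimal, already with three arms, and no $\delta$-correct stopping rule repairs this. For a fixed number of arms and interior means, we give matching bounds on each instance. They show that the excess comes from near-ties between the second and third arms. The standard penalty weight is exactly critical. A slightly smaller weight can make the expected stopping time infinite. A slightly larger one gives the exact fixed-$\beta$ leading term with a remainder that is nearly linear in $T$, on every instance and without forced exploration.

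## 1 Introduction

In fixed-confidence best-arm identification, a learner samples $K$ arms until it can name the one with the largest mean with error probability at most $\delta$. Top-two algorithms compare a leader with one challenger, and pull the leader with probability $\beta$ (Russo, 2016). Their benchmark as $\delta\to0$ is $T^\star_\beta(\mu)\log(1/\delta)$ samples, where $T^\star_\beta(\mu)$ is the fixed-$\beta$ characteristic time.

Among these algorithms, Jourdan et al. (2022) recommend β-EB-TCI for its balance of robustness and computational cost. Its leader is the empirical best arm. Its challenger minimizes a transportation cost plus the logarithm of its pull count. They prove asymptotic $\beta$-optimality for pairwise-distinct means. They ask for bounds that hold at every $\delta$ and explain the good empirical behavior, and for the removal of the distinctness assumption.

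Nguyen and Dam (2026) obtain the exact leading term at each fixed $\delta$ for Bernoulli rewards. Their remainder has unspecified dependence on the instance, and their expected bounds need distinct means, an exploration hypothesis, or a forced-exploration guard. They also find that tied suboptimal arms obstruct one proof strategy, and leave open whether the algorithm itself is affected. The basic question thus remains. *How many samples does β-EB-TCI use on a hard instance at a fixed confidence level?*

Let $\Delta$ be the gap between the two largest means, and $\gamma$ the gap between the second and third. For fixed $K\ge3$ and $\beta$, interior means and small $\Delta$, our answer is

$$
\mathbb E_\mu[\tau_\delta]\asymp\frac1{\Delta^2}\left(\log\frac1{\delta\Delta}+\sqrt{\min\Big\{\log\Big(e+\frac\Delta\gamma\Big),\frac1\Delta\Big\}}\right).
$$

With a tie for second place and fixed $\delta$, this is $\Delta^{-5/2}$, although $O(\Delta^{-2}\log(1/\Delta))$ samples suffice for other algorithms.

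The exponent can be explained informally. With probability about $\sqrt y\,e^{-y}$, roughly $1/(\Delta^2y)$ unlucky rewards give the best arm a transportation cost of $y$. Two tied arms gain almost no evidence against each other, so only the penalty can push their indices past that of the best arm. This takes about $e^y/(\Delta^2y)$ rounds. Each level $y$ up to order $1/\Delta$ thus adds $\Delta^{-2}y^{-1/2}$ to the expectation, for a total of $\Delta^{-5/2}$.

**Contributions.**

1. **Explicit upper bounds.** On every Bernoulli instance with a unique best arm, we obtain the exact fixed-$\beta$ leading term and an explicit remainder. The constants depend only on $\beta$, and tie-breaking is arbitrary (Theorem 5.2).
2. **Matching lower bounds.** We bound the stopping-time tail from below for every $\delta$-correct stopping rule (Theorem 6.1). This gives the formula above (Theorem 6.2) and the worst-case exponent $5/4$ (Corollary 6.3).
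3. **A repair.** Doubling the penalty removes the $T^{5/4}$ term and preserves the leading coefficient. The guard of Nguyen and Dam does the same, so it changes the polynomial order of the sample complexity.

Section 3 gives the setting and Section 4 the tools. Sections 5 and 6 contain the upper and lower bounds. All proofs are in the appendix.

## 2 Related Work

**Fixed-confidence identification.** Kaufmann et al. (2016) and Garivier and Kaufmann (2016) establish the asymptotic complexity. LUCB uses $O(H\log(H/\delta))$ samples in expectation, where $H$ is the sum of inverse squared gaps (Kalyanakrishnan et al., 2012). Aronow et al. (2026) and Yao et al. (2026) give finer bounds, up to constant factors, in terms of gap entropy. Degenne et al. (2019) attain the optimal leading constant with a remainder that is quadratic in the characteristic time.

**Top-two methods.** The closest works are Jourdan et al. (2022) and Nguyen and Dam (2026). For Gaussian arms and a UCB leader, Jourdan and Degenne (2023) prove a non-asymptotic bound with leading coefficient $2T^\star_{1/2}$ and remainder $O((H\log H)^\alpha)$, $\alpha>1$. Our treatment of rounds with a correct leader builds on their last-pull argument and on the count deficits of Nguyen and Dam. It does not use a stabilization time.

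**Boundary crossing and heavy tails.** The penalty comes from IMED (Honda and Takemura, 2015). In regret analysis, the terms of (4.1) below are summed over the sample size (Honda, 2019). We need the sharp order of their supremum, and use a boundary-crossing estimate of the type studied by Lai (1988), Garivier (2013) and Maillard (2018). Fan and Glynn (2021) show by a change of measure that underestimating the best arm gives optimized regret algorithms Cauchy-like tails, and that more exploration lightens them. We use the same kind of change of measure. Our exponent, however, depends on the prefactor of the tail, uniformly as the gap vanishes. Balagopalan et al. (2025) show that Successive Elimination can fail to stop, and illustrate this with tied suboptimal arms.

## 3 Problem Setting and Algorithm

### 3.1 Problem Formulation

There are $K\ge3$ Bernoulli arms with means in $(0,1)$. For the analysis only, label them so that $\mu_1>\mu_2\ge\dots\ge\mu_K$. After $t$ pulls, arm $i$ has count $N_{t,i}$ and empirical mean $\hat\mu_{t,i}$. *Round $t$* is the decision taken after $t$ pulls.

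A stopping and recommendation rule $(\tau,\hat\imath)$ is *$\delta$-correct* if it stops with a wrong answer with probability at most $\delta$ on every instance with a unique best arm. Throughout, $\delta\in(0,1/4]$ and $L:=\log(1/\delta)$.

### 3.2 Evidence Statistics and Characteristic Time

Let $d$ be the Bernoulli Kullback–Leibler divergence. For weights $n,m>0$, define

$$V(n,m;p,q):=\min_{x\in[0,1]}\{n\,d(p,x)+m\,d(q,x)\}.$$

The minimizer is the pooled mean $(np+mq)/(n+m)$. In its weights, $V$ is nondecreasing and homogeneous of degree one. When $\hat\mu_{t,i}\ge\hat\mu_{t,j}$, the transportation cost is the generalized likelihood-ratio (GLR) statistic $W_t(i,j):=V(N_{t,i},N_{t,j};\hat\mu_{t,i},\hat\mu_{t,j})$.

For $\beta\in(0,1)$, the characteristic time $T=T^\star_\beta(\mu)$ is given by

$$T^{-1}:=\max_{\omega_j>0,\ \sum_{j\ge2}\omega_j=1-\beta}\ \min_{j\ge2}V(\beta,\omega_j;\mu_1,\mu_j).$$

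### 3.3 The Algorithm

We give the penalty a weight $\kappa>0$. The original β-EB-TCI has $\kappa=1$.

Pull each arm once. In each round $t\ge K$:

1. Choose a leader $B_t\in\arg\max_i\hat\mu_{t,i}$.
2. Stop and recommend $B_t$ if $\min_{j\ne B_t}W_t(B_t,j)>c(t,\delta)$, where
$$c(t,\delta):=L+2\log(1+t/2)+2+\log(K-1).$$
3. Choose a challenger $J_t\ne B_t$ minimizing the index $P_t(j):=W_t(B_t,j)+\kappa\log N_{t,j}$.
4. Pull $B_t$ with probability $\beta$, and $J_t$ otherwise.

Ties may be broken by any rule that uses the past and independent randomization. The stopping time is $\tau_\delta$, and for the analysis we let sampling continue after it.

The optional *guard* of Nguyen and Dam replaces steps 3 and 4 by a pull of a least-sampled arm whenever $\min_iN_{t,i}<\sqrt{t/K}$. It is off unless stated otherwise.

### 3.4 Gaps

To obtain bounds that are uniform up to the boundary of $(0,1)$, we measure gaps by

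$$\rho(p,q):=|\varphi(p)-\varphi(q)|,\qquad\varphi(p):=\arcsin\sqrt p.$$

We have $\rho(p,q)\ge|p-q|$, and the two are comparable for interior means.

Set $\Delta_j:=\rho(\mu_1,\mu_j)$ and $\Delta:=\Delta_2$. Set $\gamma_j:=\rho(\mu_2,\mu_j)$ for $j\ge3$, and $\gamma:=\gamma_2:=\gamma_3$. For $\kappa\in[1,2]$, with $1/0=\infty$, define

$$
H:=\sum_{j\ge2}\frac1{\Delta_j^2},\qquad
M_j:=\min\Big\{\log\Big(e+\frac{\Delta_j}{\gamma_j}\Big),\frac1{\Delta_j},\frac1{\kappa-1}\Big\},\qquad
\Psi:=\sum_{j\ge2}\frac{\sqrt{M_j}}{\Delta_j^2}.
$$

Unless stated otherwise, the positive constants $c,C$ and those implied by $\lesssim$ depend only on $\beta$. They may change from line to line.

## 4 Uniform GLR Control and the Index Barrier

### 4.1 Bounds on the Transportation Cost

The first lemma controls the cost with constants that do not depend on the means.

**Lemma 4.1 (Uniform GLR calculus).** *Let $n,m>0$.*

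1. *$V(n,m;p,q)\ge\frac{nm}{n+m}\rho(p,q)^2\ge\frac12\min\{n,m\}\rho(p,q)^2$.*
2. *The map $p\mapsto\sqrt{V(n,m;p,q)}$ is Lipschitz for $\rho$ with constant $\sqrt{n(2+\log(1+m/n))}$. The symmetric statement holds in $q$.*
3. *If $p,q\in(0,1)$, $n\ge\beta(n+m)$ and $u\in(0,1]$, then*
$$V(n,um;p,q)\le\big(1-\beta(1-u)/3\big)V(n,m;p,q).$$

**Lemma 4.2 (Comparison of complexities).** *The optimal weights $w_j$ in the definition of $T$ satisfy $w_j\gtrsim T^{-2}$. Moreover,*

$$1\lesssim T\le\frac H{\beta(1-\beta)},\qquad K\lesssim H\lesssim T\log(e+T),\qquad\Psi\le\sum_{j\ge2}\Delta_j^{-5/2}\lesssim T^{5/4}.$$

Appendix B proves both lemmas.

### 4.2 The Index Barrier

Let $\bar X_{i,n}$ be the average of the first $n$ rewards of arm $i$. For $x\in(0,\mu_i)$, define

$$Z_i(x):=1\vee\sup\big\{n\,e^{n\,d(\bar X_{i,n},x)/\kappa}:\ n\ge1,\ \bar X_{i,n}\le x\big\}.\tag{4.1}$$

Suppose that $B_t\ne i$ and $\hat\mu_{t,B_t}\le x$. Then $\hat\mu_{t,i}\le x$, and evaluating the cost at the leader's empirical mean gives $W_t(B_t,i)\le N_{t,i}d(\hat\mu_{t,i},x)$. Since $P_t(J_t)\le P_t(i)$, it follows that

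$$N_{t,J_t}\le Z_i(x)\qquad\text{and}\qquad W_t(B_t,J_t)\le\kappa\log Z_i(x).\tag{4.2}$$

**Proposition 4.3 (Truncated mean of the barrier).** *Let $\kappa\in[1,2]$, $g:=\rho(x,\mu_i)$ and $Q\in[1,\infty]$. Then*

$$\mathbb E\min\{Z_i(x),Q\}\lesssim\frac1{g^2}\min\Big\{\log(eQ),\frac1g,\frac1{\kappa-1}\Big\}^{1/2}.$$

In particular, $\mathbb EZ_i(x)\lesssim g^{-5/2}$. The proof is in Appendix C.

## 5 Upper Bounds on Every Instance

We count the rounds with a wrong leader first, and then those with the correct one.

**Proposition 5.1 (Rounds with a wrong leader).** *Let $\kappa\in[1,2]$, and let $R$ be the number of unguarded rounds with $B_t\ne1$ in the infinite run. Then*

$$\mathbb E_\mu R\lesssim H\log(e+H)+\Psi.$$

*With the guard enabled, the term $\Psi$ can be omitted.*

**Theorem 5.2 (Explicit expected stopping time).** *Let $\kappa\in[1,2]$ and $\Lambda:=\log(e+T)+\log(e+L)$. On every Bernoulli instance with a unique best arm,*

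$$\mathbb E_\mu[\tau_\delta]\le C\,H\big(L+\log(e+H)\big)+C\,\Psi,\tag{5.1}$$

$$\mathbb E_\mu[\tau_\delta]\le TL+C\,T\Big(\sqrt{L\Lambda\log(e+T)}+\Lambda^2\Big)+C\,\Psi,\tag{5.2}$$

*where $C$ depends only on $\beta$. If $\kappa=2$ or the guard is enabled, both bounds hold without the term $\Psi$.*

For the original rule, (5.2) removes the distinct-means and exploration assumptions of earlier work. For $\kappa=2$ it implies

$$\mathbb E_\mu[\tau_\delta]\le T^\star_\beta(\mu)\big(\sqrt{\log(1/\delta)}+C\Lambda\big)^2,$$

uniformly over the number of arms and the means. Appendix D gives the proofs.

## 6 Matching Lower Bounds

We now show that the term $\Psi$ is incurred by the sampling rule, whichever stopping rule is used.

**Theorem 6.1 (Tail lower bound for every stopping rule).** *Fix $K\ge3$, $\beta\in(0,1)$ and $\varepsilon\in(0,1/2)$. There are constants $c,C,y_0>0$, depending only on $(K,\beta,\varepsilon)$, with the following property. Combine the unguarded sampling rule with weight $\kappa\in[1/2,2]$ with any $\delta$-correct rule $(\tau,\hat\imath)$. If $\varepsilon\le\mu_2<\mu_1\le1-\varepsilon$, then*

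$$\mathbb P_\mu\Big(\tau>\frac{e^y}{\Delta^2y}\Big)\ge c\sqrt y\,e^{-(\kappa+C\Delta)y}\qquad\text{for all real }y\text{ with }y_0\le y\le\log(\Delta/\gamma).$$

When $\mu_2=\mu_3$, the bound holds for all large $y$. High-probability stopping bounds for the unguarded rule must then be polynomial in the inverse failure probability, as the bound of Nguyen and Dam is. Integrating the tail for $\kappa=1$ gives $\mathbb E_\mu\tau\gtrsim\Delta^{-5/2}$ for small $\Delta$.

**Theorem 6.2 (Sample complexity of each instance).** *Let $\kappa\in[1,2]$ and $\varepsilon\le\mu_2<\mu_1\le1-\varepsilon$. Up to factors depending only on $(K,\beta,\varepsilon)$,*

$$\mathbb E_\mu[\tau_\delta]\asymp\frac1{\Delta^2}\left(\log\frac1\delta+\log\Big(e+\frac1\Delta\Big)+\min\Big\{\log\Big(e+\frac\Delta\gamma\Big),\frac1\Delta,\frac1{\kappa-1}\Big\}^{1/2}\right).$$

Let $\mathcal S_\kappa(\bar T,\delta)$ be the supremum of $\mathbb E_\mu[\tau_\delta]$ over all $K\ge3$ and all Bernoulli instances with $T^\star_\beta(\mu)\le\bar T$.

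**Corollary 6.3 (The five-fourths law).** *For all sufficiently large $\bar T$, with this threshold and all constants depending only on $(\beta,\kappa)$:*

1. *If $1/2\le\kappa<1$, then $\mathcal S_\kappa(\bar T,\delta)=\infty$.*
2. *If $\kappa=1$, then $\mathcal S_\kappa(\bar T,\delta)\asymp\bar TL+\bar T^{5/4}$.*
3. *If $1<\kappa\le2$, then $\bar T(L+\log\bar T)\lesssim\mathcal S_\kappa(\bar T,\delta)\lesssim\bar T(L+\log^2\bar T)$.*

Appendix E gives the proofs. The runs that produce the $\Delta^{-5/2}$ term have probability $e^{-\Theta(1/\Delta)}$. The result is therefore compatible with the favorable simulations in earlier work.

## 7 Conclusion

The expected stopping time of β-EB-TCI has worst-case order $T\log(1/\delta)+T^{5/4}$. A near-linear guarantee is thus false for the published rule, and true once its penalty is doubled. We have not determined the dependence on $K$ in Theorem 6.2, or closed the logarithmic gap in Corollary 6.3(3). Other reward families and adaptive $\beta$ are not treated.

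# Appendix

## A Technical Ingredients from Prior Work

**Error control.** The threshold $c(t,\delta)$ is $\delta$-correct under every sampling rule (Jourdan et al., 2022, Lemma 2; Nguyen and Dam, 2026, Appendix B).

**Equalizing weights.** The optimal weights satisfy $w_j>0$, $\sum_{j\ge2}w_j=1-\beta$ and $V(\beta,w_j;\mu_1,\mu_j)=1/T$ for all $j\ge2$ (Russo, 2016; Nguyen and Dam, 2026, Appendix C).

**Change of measure.** Suppose that a $\delta$-correct strategy stops almost surely, and that $\mu$ and $\mu'$ have different best arms. Then $\sum_i\mathbb E_\mu[N_{\tau,i}]\,d(\mu_i,\mu_i')\ge\log(1/(2.4\delta))$ (Kaufmann et al., 2016).

**Standard inequalities.** Write $\sigma_p:=\sqrt{p(1-p)}=\frac12\sin2\varphi(p)$ and $\theta(p):=\log\frac p{1-p}$. Then $dp/d\varphi=2\sigma_p$, $d\theta/d\varphi=2/\sigma_p$ and $|\sigma_p-\sigma_q|\le\rho(p,q)$. We use

$$\max\{\rho(p,q)^2,\,2(p-q)^2\}\le d(p,q)\le(p-q)^2/\sigma_q^2,\tag{A.1}$$

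$$d(q,p)-d(q,x)=d(x,p)+(x-q)\big(\theta(p)-\theta(x)\big).\tag{A.2}$$

The bound by $\rho^2$ follows from the Bhattacharyya inequality $d\ge-2\log\cos\rho$. Chernoff's bound gives $\mathbb P(n\rho(\bar X_{i,n},\mu_i)^2\ge z)\le2e^{-z}$. Hence

$$\mathbb E\,\#\{n:\rho(\bar X_{i,n},\mu_i)\ge g\}\le2/g^2.\tag{A.3}$$

**Probability space.** Each arm has an i.i.d. reward sequence. It also has an i.i.d. sequence of $\mathrm{Ber}(\beta)$ coins, used in the unguarded rounds that it leads. Heads pulls the leader and tails pulls the challenger. All these sequences and the auxiliary randomization are independent. Put $p_\beta:=\min\{\beta,1-\beta\}$.

## B Uniform GLR Calculus

**Proof of Lemma 4.1.** Each claim follows by examining the cost at the pooled mean $x$.

*Part 1.* By (A.1), $V\ge n\rho(p,x)^2+m\rho(q,x)^2$. Minimize the right side over $\varphi(x)$.

*Part 2.* By continuity, assume $p,q\in(0,1)$. For every $\ell>0$,

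$$\ell\log^2\ell\le(2+\log_+\ell)(\ell\log\ell-\ell+1).$$

For $\ell\le1$, the right side minus the left has derivative $-\log^2\ell$ and vanishes at $1$. For $\ell=e^z\ge1$, the difference is $(z-2)e^z+z+2$, which is nonnegative because $\tanh(z/2)\le z/2$.

Apply this inequality to the likelihood ratio $\ell$ of $\mathrm{Ber}(p)$ to $\mathrm{Ber}(x)$, which is at most $1+m/n$. With $a:=2+\log(1+m/n)$,

$$\sigma_p^2\big(\theta(p)-\theta(x)\big)^2=\mathrm{Var}_p(\log\ell)\le\mathbb E_x[\ell\log^2\ell]\le a\,d(p,x).$$

The envelope theorem gives $\partial_pV=n(\theta(p)-\theta(x))$. Thus $|\partial V/\partial\varphi(p)|\le2\sqrt{naV}$, which proves the claim.

*Part 3.* Let $1+z_p$ and $1+z_q$ be the likelihood ratios of $\mathrm{Ber}(p)$ and $\mathrm{Ber}(q)$ to $\mathrm{Ber}(x)$. Then $nz_p+mz_q=0$, so $z_q\le n/m$. The function $\psi(z):=(1+z)\log(1+z)-z$ satisfies $z^2/(2(1+z_+))\le\psi(z)\le z^2$. Hence

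$$m\psi(z_q)\ge\frac{n^2z_p^2}{2(n+m)}\ge\frac\beta2\,n\psi(z_p).$$

Integrating under $\mathrm{Ber}(x)$ gives $m\,d(q,x)\ge(\beta/2)\,n\,d(p,x)$, and so $m\,d(q,x)\ge\beta V/3$. Evaluating the objective of $V(n,um;p,q)$ at the same $x$ finishes the proof. ∎

**Proof of Lemma 4.2.** We compare the optimal rate with the gaps in both directions. The choice $\omega_j=(1-\beta)\Delta_j^{-2}/H$ and Lemma 4.1(1) give $1/T\ge\beta(1-\beta)/H$.

Since $V$ vanishes at equal means, Lemma 4.1(2) and equalization give

$$\Delta_j^{-2}\le Tw_j\big(2+\log(1/w_j)\big)\le2T\sqrt{w_j}.\tag{B.1}$$

As $\Delta_j\le\pi/2$, we obtain $w_j\gtrsim T^{-2}$, $T\gtrsim1$ and $K\lesssim H$. Summing (B.1) gives $H\lesssim T\log(e+T)$. Finally, $(w(2+\log(1/w)))^{5/4}\lesssim w$ on $(0,1]$, so $\sum_j\Delta_j^{-5/2}\lesssim T^{5/4}$. ∎

## C The Index Barrier

In this appendix we fix one arm, write $\mu$ for its mean, and drop its label.

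**Lemma C.1 (Crossing in a dyadic block).** *For $n\ge1$ and $z\ge0$,*

$$\mathbb P\big(\exists m\in[n,2n):\ m\,d(\bar X_m,\mu)\ge z\big)\lesssim\sqrt{1+z}\;e^{-z}.$$

**Proof.** We cover the empirical means by a grid and apply Ville's inequality at each grid point. Put $h:=\pi/(2\lceil\sqrt n\rceil)$. The grid consists of the points $q$ with $\varphi(q)=(k-\frac12)h$, $1\le k\le\lceil\sqrt n\rceil$. Each has $\sigma_q\ge h/\pi$.

Every $p\in[0,1]$ has a grid point $q$ with $\rho(p,q)\le h/2$. Between $p$ and $q$ we have $\sigma\le\sigma_q+h/2\le3\sigma_q$. Thus $|p-q|\le3\sigma_qh$, and $d(p,q)\le9h^2$ by (A.1).

Suppose that $m\in[n,2n)$ and $m\,d(\bar X_m,\mu)\in[z',z'+1)$. Let $q$ be the grid point nearest to $\bar X_m$. The log-likelihood ratio of $q$ to $\mu$ after $m$ rewards is

$$m\,d(\bar X_m,\mu)-m\,d(\bar X_m,q)\ge z'-45.$$

Also $\rho(q,\mu)\le\sqrt{(z'+1)/n}+h/2$, which leaves $O(\sqrt{1+z'})$ possible grid points. By Ville's inequality, the event has probability $O(\sqrt{1+z'}\,e^{-z'})$. Sum over $z'=z,z+1,\dots$. ∎

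**Lemma C.2 (Excess divergence).** *Let $0\le q\le x<\mu<1$ with $x>0$, and put $g:=\rho(x,\mu)$. Then*

$$d(q,\mu)-d(q,x)\ge\tfrac12g^2+g\,d(q,x)+\tfrac14g\sqrt{d(q,x)}.$$

**Proof.** We average two lower bounds. By (A.2), the left side equals $E:=d(x,\mu)+(x-q)r$, where $r:=\theta(\mu)-\theta(x)$.

On $[x,\mu]$ we have $\sigma\le\sqrt{1-x}$, so $r\ge2g/\sqrt{1-x}$. By convexity and the inequality $\log(1/z)\le(1-z)/\sqrt z$ for $z\in(0,1]$,

$$d(q,x)\le\frac{x-q}x\log\frac1{1-x}\le\frac{x-q}{\sqrt{1-x}}.$$

Therefore $E\ge g^2+2g\,d(q,x)$.

Next, $\sqrt{d(q,x)}\le(x-q)/\sigma_x$ by (A.1). If $x\ge1/2$ or $g\le\sigma_x$, then $\sigma\le2\sigma_x$ on $[x,\mu]$. In that case $r\ge g/\sigma_x$, so $E\ge g\sqrt{d(q,x)}$. Otherwise $\sqrt{d(q,x)}\le x/\sigma_x\le2\sigma_x<2g$, and we use $E\ge g^2$. In both cases $E\ge\frac12g\sqrt{d(q,x)}$. ∎

**Proof of Proposition 4.3.** We bound the contribution of each dyadic block. For $n=1,2,4,\dots$, let $S_n$ be the maximum of $m\,d(\bar X_m,x)$ over those $m\in[n,2n)$ with $\bar X_m\le x$. Set $S_n=-\infty$ if there are none.

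Let $s\ge0$. By Lemma C.2, the event $S_n\ge s$ forces $m\,d(\bar X_m,\mu)\ge s+z$ for some $m$ in the block, where

$$z:=ng^2/2+gs+g\sqrt{ns}/4.$$

Lemma C.1 and $\sqrt{1+z}\le e^{z/2}$ give $\mathbb P(S_n\ge s)\lesssim\sqrt{1+s}\,e^{-s-z/2}$. Over dyadic $n$ we have $\sum_nne^{-ng^2/4}\lesssim g^{-2}$ and $\sum_nne^{-g\sqrt{ns}/8}\lesssim(g^2s)^{-1}$. Hence

$$\sum_nn\,\mathbb P(S_n\ge s)\lesssim g^{-2}(1+s)^{-1/2}e^{-s-gs/2}.$$

On the other hand,

$$\min\{Z(x),Q\}\le1+\sum_n2n\Big(\mathbf 1\{S_n\ge0\}+\int_0^{\kappa\log Q}e^{s/\kappa}\,\mathbf 1\{S_n\ge s\}\,ds\Big).$$

Since $1-1/\kappa\ge(\kappa-1)/2$, taking expectations gives

$$\mathbb E\min\{Z(x),Q\}\lesssim g^{-2}\Big(1+\int_0^{2\log Q}\frac{e^{-(\kappa-1+g)s/2}}{\sqrt{1+s}}\,ds\Big).$$

The integral is $O\big(\min\{\log(eQ),(\kappa-1+g)^{-1}\}^{1/2}\big)$. This minimum is bounded below by an absolute constant, so it also absorbs the term $1$. ∎

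## D Proofs of the Upper Bounds

### D.1 Rounds with a Wrong Leader

**Lemma D.1 (Charging).** *Let $A_1,\dots,A_K\subseteq\mathbb N$ be determined by the reward sequences. Count the unguarded rounds in which some $i\in\{B_t,J_t\}$ has $N_{t,i}\in A_i$. Given the reward sequences, this count has expectation at most $p_\beta^{-1}\sum_i|A_i|$.*

**Proof.** Condition on the rewards and the past. In each counted round, an arm $i$ with $N_{t,i}\in A_i$ is pulled with probability at least $p_\beta$. There are at most $\sum_i|A_i|$ such pulls. ∎

**Proof of Proposition 5.1.** We split the rounds into three classes and apply Lemma D.1 to each. Let $x_j<y_j$ divide $[\mu_j,\mu_1]$ into three parts of equal $\rho$-length. Note that $x_j\le x_2<y_2$. Consider an unguarded round with leader $b\ne1$ and challenger $j$, and drop the time index.

*Class 1: a deviating mean.* This class contains the rounds in which $\hat\mu_b>x_b$, or $j\ne1$ and $\hat\mu_j>x_j$, or $j=1$ and $\hat\mu_1\le x_2$. By (A.3), their expected number is $O(H)$.

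In every other round, $\hat\mu_1\le\hat\mu_b\le x_b\le x_2$. Hence $j\ne1$ and $\hat\mu_j\le x_j$.

*Class 2: remaining rounds with $\hat\mu_b>y_j$.* Here $y_j<x_b$, so $\Delta_j>\Delta_b$. Also $\rho(\hat\mu_b,\hat\mu_j)\ge\Delta_j/3$. Lemma 4.1(1) and (4.2) give

$$\min\{N_b,N_j\}\,\Delta_j^2/18\le2\log Z_1(y_2).$$

Thus some $i\in\{b,j\}$ has $N_i\le36\Delta_i^{-2}\log Z_1(y_2)$. By Jensen's inequality and Proposition 4.3, this class contributes $O(H\log(e+H))$.

*Class 3: remaining rounds with $\hat\mu_b\le y_j$.* Let $R_j$ count those with challenger $j$, and put $Z:=Z_1(y_j)$. Let $\mathbb E_1$ denote expectation given the rewards of arm 1. By (4.2), $N_j\le Z$, so $\mathbb E_1R_j\lesssim Z$. If $\gamma_j>0$, we claim that also

$$\mathbb E_1R_j\lesssim Q\log(eZ),\qquad Q:=K(2/\gamma_j)^3.\tag{D.1}$$

For $j=2$, let $u$ be the $\rho$-midpoint of $[\mu_3,\mu_2]$. Then $b\ge3$, and either $\hat\mu_b>u$ or $\hat\mu_2\le u$. So (A.3) gives $\mathbb E_1R_2\lesssim K\gamma^{-2}$.

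For $j\ge3$, let $u<v$ divide $[\mu_j,\mu_2]$ into three parts of equal $\rho$-length. Each round falls into one of three cases.

- Either $\hat\mu_j>u$, or $b=2$ and $\hat\mu_2\le v$. By (A.3), these rounds contribute $O(\gamma_j^{-2})$.
- $\hat\mu_j\le u$ and $\hat\mu_b>v$. Lemma 4.1(1) and (4.2) give $\min\{N_b,N_j\}\le36\gamma_j^{-2}\log Z$. These rounds contribute $O(K\gamma_j^{-2}\log Z)$.
- $b\ne2$ and $\hat\mu_b\le v$. Then $N_j\le Z_2(v)$ by (4.2). As $Z_2(v)$ is independent of arm 1, these rounds contribute $O(\gamma_j^{-5/2})$.

This proves (D.1). Now

$$\min\{Z,Q\log(eZ)\}\le\min\{Z,Q^2\}+\log^2(eZ),$$

and $\mathbb E\log^2(eZ)\lesssim(\mathbb EZ)^{4/5}\lesssim\Delta_j^{-2}$. Also $\log(eQ^2)\lesssim\log(e+H)+\log(e+\Delta_j/\gamma_j)$. Proposition 4.3, with $Q=\infty$ if $\gamma_j=0$, therefore gives

$$\mathbb ER_j\lesssim\Delta_j^{-2}\big(\sqrt{\log(e+H)}+\sqrt{M_j}\big).$$

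Summing over $j$ proves the first claim.

*With the guard.* Only Class 3 needs a new bound. Let $m$ be the last $n$ with $\bar X_{1,n}\le y_j$, or $0$ if there is none. Chernoff's bound gives $\mathbb Em^4\lesssim\Delta_j^{-10}$. A round counted by $R_j$ is unguarded, so $N_j\le t\le KN_1^2\le Km^2$. Taking $Q':=K^2(2/\Delta_j)^{10}$, we obtain

$$\mathbb ER_j\lesssim\mathbb E\min\{Z,Km^2\}\le\mathbb E\min\{Z,Q'\}+\frac{K^2\,\mathbb Em^4}{Q'}\lesssim\Delta_j^{-2}\sqrt{\log(e+H)}.\qquad∎$$

### D.2 Proof of Theorem 5.2

We bound the number of rounds led by arm 1 on each sample path, and then take expectations.

Fix an integer $n_0\ge K$ and put $\tau':=\min\{\tau_\delta,n_0\}$. Call an unguarded round $t<\tau'$ *good* if $B_t=1$. Let $G$ be the number of good rounds, and let $Y_k$ be the number of heads among the first $k$ coins of arm 1.

Let $\xi\ge0$ be the smallest number such that, for all $i,n,k$,

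$$n\rho(\bar X_{i,n},\mu_i)^2\le\xi+\log(Kn^2),\qquad(Y_k-\beta k)^2\le k\big(\xi+\log(Kk^2)\big).$$

A union bound gives $\mathbb P(\xi>z)\lesssim e^{-z}$. Put $\Xi:=1+\xi+\log(K\tau'^2)$.

Before $\tau'$, every penalty lies in $[0,\Xi]$, and $c(t,\delta)\le L+2\Xi$. Every good round therefore satisfies

$$W_t(1,J_t)\le\min_{k\ge2}W_t(1,k)+\Xi\le L+3\Xi.\tag{D.2}$$

We also use the following consequence of the coin bound. Suppose that an initial segment of the good rounds contains at most $A_1$ heads, and the remaining good rounds contain at most $A_2$ tails. Then

$$G\le\frac{A_1}\beta+\frac{A_2}{1-\beta}+C\sqrt{G\Xi}.\tag{D.3}$$

**Step 1: a constant-factor bound.** In a good round with challenger $j$, put $n:=\min\{N_{t,1},N_{t,j}\}$. By Lemma 4.1(1) and the triangle inequality,

$$\sqrt n\,\Delta_j\le\sqrt{2W_t(1,j)}+2\sqrt\Xi.$$

Hence $n\le Q\Delta_j^{-2}$, where $Q:=C(L+\Xi)$. Take as initial segment the good rounds with $N_{t,1}\le Q\Delta^{-2}$. In every later good round, $N_{t,j}\le Q\Delta_j^{-2}$. So (D.3) applies with $A_1=A_2=QH$, and gives

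$$G\lesssim H(L+\Xi).\tag{D.4}$$

**Step 2: the exact coefficient.** Put $w_1:=\beta$, and define

$$a:=2+\log\frac2{\min_jw_j},\qquad\eta:=2\sqrt{a\Xi},\qquad\bar v:=\big(\sqrt{L+3\Xi}+2\eta\big)^2,\qquad v_t:=\frac{N_{t,1}}{\beta T}.$$

By Lemma 4.2 and (B.1), $a\lesssim\log(e+T)$ and $K\lesssim H\le Ta$.

Call a good round *saturated* if $N_{t,J_t}\ge w_{J_t}Tv$, where $v:=\min\{v_t,\bar v\}$. In such a round, lower the two weights in $W_t(1,J_t)$ to $\beta Tv$ and $w_{J_t}Tv$. With these weights, the cost at the true means is exactly $v$. Lemma 4.1(2) therefore gives

$$\sqrt{W_t(1,J_t)}\ge\sqrt v-\eta.$$

By (D.2), this forces $v<\bar v$, so $v=v_t$. It also gives $\sqrt{W_t(1,k)}\ge\sqrt v-2\eta$ for every $k\ge2$.

Suppose that $N_{t,k}=u\,w_kTv$ with $u<1$. By Lemma 4.1(3),

$$\sqrt{V(N_{t,1},N_{t,k};\mu_1,\mu_k)}\le\big(1-\beta(1-u)/6\big)\sqrt v.$$

By Lemma 4.1(2), $\sqrt{W_t(1,k)}$ exceeds the left side by at most $\eta$ if $u\ge1/2$. It always exceeds it by at most $2\Xi$, because $2+\log\tau'\le\Xi$. Thus $(1-u)\sqrt v\lesssim\eta$ if $u\ge1/2$, and $\sqrt v\lesssim\eta+\Xi$ if $u<1/2$. Consequently, in every saturated round,

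$$N_{t,k}\ge w_kT(v_t-D)\quad\text{for all }k\ge2,\qquad D:=C\big(\eta\sqrt{\bar v}+\Xi^2\big).\tag{D.5}$$

Let $t_0$ be the last saturated round, and put $v_0:=v_{t_0}$. Take as initial segment the good rounds before $t_0$. If no round is saturated, take the empty segment and $v_0:=0$. The segment contains at most $\beta Tv_0$ heads.

Every good round after $t_0$ has $N_{t,J_t}<w_{J_t}T\bar v$. By (D.5), the good rounds outside the segment therefore contain at most $(1-\beta)T(\bar v-v_0+D)+K$ tails. The terms in $v_0$ cancel in (D.3), which leaves

$$G\le T(\bar v+D)+C\big(K+\sqrt{G\Xi}\big).$$

Put $\Gamma:=\sqrt{aL\Xi}+a\Xi+\Xi^2$, so that $\bar v+D\le L+C\Gamma$. The last display gives $G\lesssim T(L+\Gamma)$, and hence $\sqrt{G\Xi}\lesssim T\Gamma$. Substituting back,

$$G\le TL+C\,T\big(\sqrt{aL\Xi}+a\Xi+\Xi^2\big).\tag{D.6}$$

**Step 3: expectations.** A guarded pull before $\tau'$ selects an arm whose count is below $\sqrt{\tau'/K}$. There are thus at most $\sqrt{K\tau'}$ guarded pulls, and

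$$\tau'\le K+G+R+\sqrt{K\tau'},\tag{D.7}$$

where the last term is present only with the guard. By (D.4), Proposition 5.1 and Jensen's inequality,

$$\mathbb E\tau'\lesssim H\big(L+\log(e+H)+\log\mathbb E\tau'\big)+\Psi.$$

Apply $A\log x\le x/2+A\log(2A)$, and let $n_0\to\infty$. This proves (5.1).

In particular, $\tau_\delta$ is almost surely finite, so the pathwise bounds hold with $\tau'=\tau_\delta$. By (5.1) and Lemma 4.2, $\log(K\,\mathbb E\tau_\delta)\lesssim\Lambda$. Since $\log^2$ is concave on $[e,\infty)$, we get $\mathbb E\Xi^2\lesssim\Lambda^2$. Insert (D.6) in (D.7) and use $K+H\log(e+H)\lesssim T\Lambda^2$. This proves (5.2).

If $\kappa=2$, then $\Psi\le H$ is absorbed in the other terms. With the guard, Proposition 5.1 has no term $\Psi$, and

$$\mathbb E\sqrt{K\tau_\delta}\lesssim H\sqrt{L+\Lambda}\lesssim T\log(e+T)\sqrt{L+\Lambda},$$

which is also absorbed. ∎

## E Proofs of the Lower Bounds

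In this appendix, constants may depend on $(K,\beta,\varepsilon)$.

### E.1 Two Tied Arms Keep a Third Arm Waiting

We first study an auxiliary instance $\nu$ on which arm 1 is suboptimal. Fix $\kappa\in[1/2,2]$, $\lambda\in[\varepsilon,1-\varepsilon]$ and $0<r\le\varepsilon/4$. Assume that

$$\nu_1\in[\lambda-2r,\lambda-r],\qquad\nu_2=\nu_3=\lambda,\qquad\nu_i\le\lambda\ \text{ for all }i.$$

**Lemma E.1 (Trapping).** *There are constants $b,C,y_0$ with the following property. For $y\ge y_0$, put*

$$m:=y/r^2,\qquad t^*:=\lceil me^y\rceil,\qquad\zeta:=\inf\{n\ge\varepsilon m/100:\ n\,d(\bar X_{1,n},\lambda)\ge\kappa y+b\}.$$

*Then, with $\mathbb P_\nu$-probability at least $7/8$,*

$$N_{t^*,1}\le\zeta\le4m,\qquad|\bar X_{1,\zeta}-\nu_1|\le Cm^{-1/2}\le r/4,\qquad\zeta\,d(\bar X_{1,\zeta},\lambda)\le\kappa y+C.\tag{E.1}$$

**Proof.** We use a concentration envelope that has constant size at both scales $m$ and $t^*$. An iterated-logarithm envelope would lose a power of $y$, and so change the final exponent.

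*The event.* Choose $k_0$ so that the following holds with probability at least $15/16$: for every arm and every $k$, its first $k$ coins include at least $p_\beta k/2-k_0$ heads and at least that many tails. Put $c_0:=p_\beta/(8K)$. Choose $s_0$ so that $p_\beta(s-K)/4-Kk_0\ge Kc_0s$ for all $s\ge s_0$.

For a constant $A\ge\max\{1,\log s_0,\log(1/c_0)\}$, define

$$f(n):=A+\tfrac1{100}\min\big\{|\log(n/m)|,\,|\log(n/t^*)|\big\},\qquad h(n):=\sqrt{\frac{\varepsilon f(n)}{18n}}.$$

Then $h$ is decreasing, and $|f(n)-f(n')|\le|\log(n/n')|/100$.

By Hoeffding's maximal inequality, the probability that $|\bar X_{i,n}-\nu_i|>h(n)$ for some $n\in[2^k,2^{k+1})$ is at most $2e^{-\varepsilon(f(2^k)-1)/18}$. The sum over $i$ and $k$ is $O(e^{-\varepsilon A/18})$, uniformly in $m$ and $t^*$. Fix $A$ so that this sum is at most $1/16$.

We work on the event that the coin bounds hold and $|\bar X_{i,n}-\nu_i|\le h(n)$ for all $i,n$. Set $b:=3A+2\log(200/\varepsilon)+2$. The constant $y_0$ is chosen last.

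By (A.1), $|p-\lambda|\le3h(n)$ implies $n\,d(p,\lambda)\le f(n)$. The leader's empirical mean is at most $\lambda+h(N_{s,B_s})$. Evaluating the cost at the point of $[\hat\mu_{s,i},\hat\mu_{s,B_s}]$ nearest to $\lambda$ gives, for $i\ne B_s$,

$$\hat\mu_{s,i}\ge\lambda-3h(N_{s,i})\quad\Longrightarrow\quad W_s(B_s,i)\le f(N_{s,B_s})+f(N_{s,i}).\tag{E.2}$$

*Step 1: the leader and the tied arms have large counts.* We prove by induction on $s\ge K$ that

$$n_s:=\min\{N_{s,2},N_{s,3},N_{s,B_s}\}\ge s\,e^{-6f(s)}.\tag{E.3}$$

This is immediate if $s<s_0$ or $n_s\ge c_0s$. Assume that neither holds, and let $i\in\{2,3,B_s\}$ attain the minimum.

If $i\in\{2,3\}$, then $\nu_i=\lambda$. Otherwise $i$ is the leader, and

$$\nu_i+h(n_s)\ge\hat\mu_{s,i}\ge\hat\mu_{s,2}\ge\lambda-h(n_s).$$

In both cases $\bar X_{i,n}\ge\lambda-3h(n)$ for all $n\le n_s$. So (E.2) applies to $i$ in every earlier round that it did not lead.

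Since $n_s<c_0s$, the coin bounds show that $i$ led fewer than half of the $s-K$ earlier rounds. The other rounds contain at least $Kc_0s$ challenger pulls, and some arm received at least $c_0s$ of them. Hence there is a round $u<s$ with $B_u\ne i$ and $N_{u,J_u}\ge c_0s>N_{u,i}$.

Put $F:=f(s)$ and $D:=\log(s/N_{u,i})$. We have $u\ge c_0s\ge se^{-F}$, so $f(u)\le1.01F$. The induction hypothesis gives $N_{u,B_u}\ge se^{-8F}$, and therefore $f(N_{u,B_u})\le1.08F$. From $P_u(J_u)\le P_u(i)$ and (E.2),

$$\frac{D-F}2\le\kappa\log\frac{N_{u,J_u}}{N_{u,i}}\le W_u(B_u,i)\le1.08F+F+\frac D{100}.$$

Thus $D\le6F$. Since $n_s\ge N_{u,i}$, this proves (E.3).

*Step 2: the smallest index grows logarithmically.* In each round, one of arms 2 and 3 is not the leader. By (E.2) and (E.3), its cost is at most $2.12f(s)$. Hence

$$P_s(J_s)\le3f(s)+\kappa\log s.\tag{E.4}$$

*Step 3: location of the barrier.* For $\varepsilon m/100\le n\le4m$ and large $y$, we have $h(n)\le Cm^{-1/2}=Cr/\sqrt y\le r/4$. In this range $\lambda-\bar X_{1,n}\in[3r/4,9r/4]$, so (A.1) gives

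$$\tfrac98\,nr^2\le n\,d(\bar X_{1,n},\lambda)\le\tfrac{11}\varepsilon\,nr^2.$$

For large $y$, this statistic is below $\kappa y+b$ at $n=\lceil\varepsilon m/100\rceil$ and above it at $n=\lceil3m\rceil$. It is a maximized log-likelihood ratio against $\lambda$, so one reward raises it by at most $\log(1/\varepsilon)$. This proves all of (E.1) except $N_{t^*,1}\le\zeta$.

*Step 4: arm 1 does not pass the barrier.* Suppose that $N_{s,1}=\zeta$ in a round $s<t^*$, and put $\ell:=\log(s/\zeta)\ge0$. Then $f(s)\le C+\ell/100$, so (E.3) gives $n_s\ge c\,m\,e^{0.94\ell}$. It follows that, for large $y$,

$$\hat\mu_{s,B_s}\ge\hat\mu_{s,2}\ge\lambda-Cry^{-1/2}e^{-\ell/4}\ge\lambda-r/4.\tag{E.5}$$

Since $\bar X_{1,\zeta}\le\lambda-3r/4$, arm 1 is not the leader. Moreover, Lemma 4.1(1) gives $W_s(B_s,1)\ge c_1y$ for a constant $c_1>0$.

Suppose that arm 1 is the challenger. By (E.4),

$$W_s(B_s,1)\le3f(s)+\kappa\ell.\tag{E.6}$$

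The right side is at most $C+3\ell$, so $\ell\ge c_1y/4$ for large $y$.

By (E.5) and $\zeta/N_{s,B_s}\le Ce^{-0.94\ell}$, the pooled mean $x$ of arms $B_s$ and 1 satisfies $x\ge\lambda-Cre^{-\ell/4}$. The function $d(\bar X_{1,\zeta},\cdot)$ increases to the right of $\bar X_{1,\zeta}$, and its derivative is at most $Cr$ on $[\bar X_{1,\zeta},\lambda]$. Therefore, for large $y$,

$$W_s(B_s,1)\ge\zeta\,d(\bar X_{1,\zeta},x)\ge\kappa y+b-Cye^{-c_1y/16}\ge\kappa y+b-1.$$

But we also have $f(s)\le A+\log(t^*/s)/100$. Thus (E.6) gives

$$W_s(B_s,1)\le3A+\kappa\log(t^*/\zeta)\le\kappa y+3A+2\log(200/\varepsilon)=\kappa y+b-2,$$

a contradiction. Arm 1 is therefore never pulled at count $\zeta$ before time $t^*$. ∎

### E.2 Proof of Theorem 6.1

We transfer about $\sqrt y$ disjoint trapping events from auxiliary instances to $\mu$. Take $\lambda:=\mu_2$ and $r:=(\varepsilon/4)\min\{\Delta y,1\}$. Then

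$$m=\frac{16}{\varepsilon^2}\max\Big\{\frac1{\Delta^2y},\,y\Big\},\qquad m(\Delta^2+r\Delta)\lesssim1+\Delta y.\tag{E.7}$$

For $q\in[\lambda-2r,\lambda-r]$, put $\nu:=(q,\lambda,\lambda,\mu_4,\dots,\mu_K)$. Let $\mathcal A_q$ be the event that (E.1) holds with $\nu_1=q$ and that $\tau>t^*$.

*The tie prevents stopping.* Raising $\nu_2$ slightly makes arm 2 the unique best arm. Finite-horizon probabilities are continuous in the means, so $\mathbb P_\nu(\tau\le t^*,\hat\imath\ne2)\le\delta$. The same holds for arm 3. Hence $\mathbb P_\nu(\tau\le t^*)\le2\delta\le1/2$, and $\mathbb P_\nu(\mathcal A_q)\ge3/8$.

*Restoring arm 3.* Put $\nu':=(q,\mu_2,\dots,\mu_K)$. The event $\mathcal A_q$ involves at most $t^*$ rewards of arm 3. By Pinsker's inequality and (A.1), its probabilities under $\nu$ and $\nu'$ differ by at most $\gamma\sqrt{t^*/\varepsilon}$. Since $\gamma\le\Delta e^{-y}$, we have $\gamma^2t^*\lesssim ye^{-y}$. After enlarging $y_0$, we get $\mathbb P_{\nu'}(\mathcal A_q)\ge1/4$.

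*Restoring arm 1.* On $\mathcal A_q$ we have $N_{t^*,1}\le\zeta$. The event $\mathcal A_q\cap\{\zeta=n\}$ therefore depends on the rewards of arm 1 only through the first $n$. Changing the law of these rewards gives

$$\mathbb P_\mu(\mathcal A_q)=\mathbb E_{\nu'}\Big[e^{\zeta d(\bar X_{1,\zeta},q)-\zeta d(\bar X_{1,\zeta},\mu_1)}\,\mathbf 1_{\mathcal A_q}\Big].$$

By (A.2), (E.1) and (E.7), on $\mathcal A_q$ we have

$$\zeta\,d(\bar X_{1,\zeta},\mu_1)\le\kappa y+C+Cm(\Delta^2+r\Delta)\le(\kappa+C\Delta)y+C.$$

Thus $\mathbb P_\mu(\mathcal A_q)\ge c\,e^{-(\kappa+C\Delta)y}$.

*Summing.* The definition of $\zeta$ does not involve $q$, and $\mathcal A_q$ places $\bar X_{1,\zeta}$ within $Cm^{-1/2}$ of $q$. Values of $q$ spaced $3Cm^{-1/2}$ apart therefore give disjoint events. There are at least $c\,r\sqrt m=c\sqrt y$ such values. On each of these events, $\tau>me^y\ge e^y/(\Delta^2y)$. ∎

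### E.3 Proofs of Theorem 6.2 and Corollary 6.3

Assume $y_0\ge2$. The function $t(y):=e^y/(\Delta^2y)$ then satisfies $t'(y)\ge t(y)/2$ for $y\ge y_0$. Integrating Theorem 6.1 gives, whenever $\log(\Delta/\gamma)\ge y_0$,

$$\mathbb E_\mu\tau\gtrsim\frac1{\Delta^2}\int_{y_0}^{\log(\Delta/\gamma)}y^{-1/2}e^{-(\kappa-1+C\Delta)y}\,dy.\tag{E.8}$$

**Proof of Theorem 6.2.** We specialize (5.1), and then prove the three lower-bound terms separately.

For $j\ge3$ we have $\Delta_j=\Delta+\gamma_j$ and $\gamma_j\ge\gamma$. Hence $M_j\le2M_2$ and $H\le K\Delta^{-2}$, so (5.1) gives the upper bound.

*The term $\Delta^{-2}L$.* Let $\mu'$ be $\mu$ with its first two means exchanged. The change-of-measure inequality of Appendix A and (A.1) give $\mathbb E_\mu\tau_\delta\gtrsim\Delta^{-2}L$. In particular $\mathbb E_\mu\tau_\delta\gtrsim\Delta^{-2}$. It therefore suffices to prove the other two terms for large $M_2$ and for small $\Delta$, respectively.

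*The term $\Delta^{-2}\sqrt{M_2}$.* For large $M_2$, the range of integration in (E.8) contains $[M_2/4,M_2/2]$. On this interval the exponential is bounded below by a constant, which gives the claim.

*The term $\Delta^{-2}\log(e+1/\Delta)$.* As in Lemma E.1, Hoeffding's inequality on dyadic blocks gives a constant $A'$ such that, with probability at least $7/8$,

$$n(\bar X_{i,n}-\mu_i)^2\le A'+(\varepsilon/6)\log n\qquad\text{for }i=1,2\text{ and all }n.$$

Suppose that this event holds and that the algorithm stops at time $t$ recommending arm 1. Evaluating the cost at $\mu_1$ and using (A.1) gives

$$2\log(t/2)\le W_t(1,2)\le C+\log t+Ct\Delta^2.$$

If $t$ exceeds a constant $t_1$, this implies $t\gtrsim\Delta^{-2}\log t$, and hence $t\gtrsim\Delta^{-2}\log(e+1/\Delta)$.

By $\delta$-correctness under $\mu'$ and Pinsker's inequality,

$$\mathbb P_\mu(\tau_\delta\le t_1,\ \hat\imath=1)\le\delta+C\Delta\sqrt{t_1}\le3/8$$

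for small $\Delta$. Since $\mathbb P_\mu(\hat\imath=1)\ge3/4$, the lower bound on $\tau_\delta$ holds with probability at least $1/4$. ∎

**Proof of Corollary 6.3.** We combine the uniform upper bound with one three-armed instance. By (5.2),

$$\mathbb E_\mu\tau_\delta\lesssim T\big(L+\log^2(e+T)\big)+\Psi,$$

with a constant depending only on $\beta$. Lemma 4.2 gives $\Psi\lesssim T^{5/4}$ in all cases, and $\Psi\lesssim T\log(e+T)/\sqrt{\kappa-1}$ when $\kappa>1$. This proves the upper bounds.

For the lower bounds, take $K=3$, $\mu_2=\mu_3=1/2$ and $\Delta^2=2/(\beta(1-\beta)\bar T)$. Then $T^\star_\beta(\mu)\le\bar T$ by Lemma 4.2, and $\varepsilon=1/4$ is admissible for large $\bar T$. Parts 2 and 3 follow from Theorem 6.2 with $\gamma=0$. In part 1, $\kappa-1+C\Delta\le0$ for large $\bar T$, so the integral in (E.8) diverges. ∎
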